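# MINIMAX COVERAGE ERROR OF DIFFICULTY-CALIBRATED CONFORMAL PREDICTION UNDER EVERY COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Difficulty-calibrated conformal prediction (DC-CP) adjusts a nonconformity score using a scalar difficulty learned on a source task. Its conditional coverage error is known to vanish in a population limit, provided that a scale model holds and the fitted link is consistent. We replace this limit by a finite-sample minimax theorem. For every sample size and every absolutely continuous covariate shift, we determine the smallest mean squared coverage error of a marginally valid threshold rule under monotone difficulty transfer, up to constants depending only on the nominal level. The answer is the sum of two explicit terms, one for learning the link and one for guaranteeing validity. A version of DC-CP attains it without knowing the direction of the link. For continuous difficulty, the link term has order $n^{-2/3}$ exactly when the density ratio of the difficulty has a finite third moment. The upper bound tolerates misspecification and, with a logarithmic loss, non-monotone links. We also find the exact order of the population error of weighted conformal prediction.

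## 1 INTRODUCTION

Pretrained models are routinely adapted to tasks with few labels, and those labels must also support an assessment of uncertainty. Weighted conformal prediction (WCP) gives marginal coverage when calibration and test inputs have different laws (Tibshirani et al., 2019). It can nevertheless cover easy inputs too often and hard inputs too rarely.

Anonymous (2026) proposed DC-CP to correct this imbalance. The method divides the target loss by $h(D(x))$, where $D$ is a difficulty obtained from the source task and $h$ is a fitted one-dimensional link. Their main theorem assumes that the loss equals $g(D(X))Z$, with $Z$ independent of $X$, and that $h$ converges to a multiple of $g$. With infinitely many calibration points, the conditional coverage error (CCE) of DC-CP then tends to zero, while that of WCP is at least $\kappa\sqrt{\operatorname{Var}g(D)}$. The theorem gives no rate, and its sufficient condition for link consistency requires a bounded density ratio. How small can the error be with $n$ labels and a given shift?

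Here we answer this question for every absolutely continuous shift. The minimax mean squared error has order $\Psi_n+\Gamma_n$. The term $\Psi_n$ is a weighted packing of intervals on the difficulty axis and sees only the shift of $D$. The term $\Gamma_n$ sees the shift of the whole input, and a valid threshold rule must pay it even if it is handed the correct link. The main technical step is a covering lemma that bounds the integrated local error of an isotonic estimator by $\Psi_n$ for two arbitrary measures, with no logarithmic loss.

## 2 METHODS

### 2.1 Weighted conformal prediction with capped weights

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. Labelled inputs have law $P$, and test inputs have law $Q\ll P$. Both laws are known, and $w=dQ/dP$. The conditional law $K$ of $Y$ given $X$ is unknown and common to both. The target predictor $\mu_T$ is fixed, and $S=\ell(X,Y)\ge0$ is its loss. We observe $2n$ independent pairs from $P\otimes K$, split into a tune set and a calibration set of size $n$ each.

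Suppose $nP(w>0)>1$. By continuity there is $t>0$ with

$$n\,\mathbb E_P(w\wedge t)^2=t^2. \tag{1}$$

Put $u=w\wedge t$ and $\beta=1-\mathbb E_Pu$. For a score $U(x,y)$ fitted on the tune set, return $C(x)=\{y:U(x,y)\le\hat q\}$, where

$$\hat q=\inf\Big\{q\in\mathbb R:\ \sum_{i\in\mathrm{cal}}u(X_i)\mathbf 1\{U_i\le q\}\ge\frac{\tau}{1-\beta}\Big(\sum_{i\in\mathrm{cal}}u(X_i)+t\Big)\Big\} \tag{2}$$

and $\inf\emptyset=\infty$. If $nP(w>0)\le1$, set $\hat q=\infty$.

### 2.2 Difficulty-calibrated scores

Let $D(x)\in\mathbb R$ be the fixed source difficulty. Write $P_D,Q_D$ for its two laws and $w_D=dQ_D/dP_D$. For an interval $I$, let $\hat F_I$ be the empirical distribution function of the tune losses with $D_i\in I$. For $d$ between the smallest and largest tune difficulties, define

$$F_d^{\uparrow}(s)=\max_{l\le d}\min_{r\ge d}\hat F_{[l,r]}(s),\qquad F_d^{\downarrow}(s)=\min_{l\le d}\max_{r\ge d}\hat F_{[l,r]}(s),$$

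where $l,r$ range over the tune difficulties. These are the increasing and decreasing isotonic fits. The fit in the wrong direction stays close to the pooled estimate $\hat F_{\mathbb R}$, so we avoid choosing a direction by setting

$$G_d=F_d^{\uparrow}+F_d^{\downarrow}-\hat F_{\mathbb R}. \tag{3}$$

For other $d$, set $G_d=\hat F_{\mathbb R}$.

Given $v\in(0,1]$, clip $G_d(s)$ to $[\hat F_{\mathbb R}(s)-v,\hat F_{\mathbb R}(s)+v]\cap[0,1]$ and take the running maximum in $s$. This gives a distribution function $\tilde F_d$. Let $h(d)=\inf\{s:\tilde F_d(s)\ge\tau\}$, replaced by $1$ if it is zero. We calibrate either of the scores

$$U^{\rm ratio}=\frac{\ell(x,y)}{h(D(x))},\qquad U^{\rm dist}=\tilde F_{D(x)}(\ell(x,y)). \tag{4}$$

The first is the DC-CP score with a quantile link. The second will not need a scale model.

### 2.3 Why DC-CP is optimal

Write $\|\cdot\|$ for the supremum norm. We use three hypotheses.

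**(H1) Difficulty transfer with length $V>0$ and defect $\eta\ge0$.** There are continuous distribution functions $(F_d)_{d\in\mathbb R}$ and a nondecreasing $\varphi:\mathbb R\to[0,V]$ such that, for all $d,d',x$,

$$\|F_d-F_{d'}\|\le|\varphi(d)-\varphi(d')|,\qquad \|K(S\le\cdot\mid x)-F_{D(x)}\|\le\eta.$$

**(H2) Monotonicity.** For each $s$, the map $d\mapsto F_d(s)$ is monotone. Its direction is unknown and may depend on $s$.

**(H3) Scale model.** $S=g(D(X))Z$ with $g>0$ and $Z>0$ independent of $X$. The density of $\log Z$ is at most $M$, where $M\ge1$. With $F_Z(z_\tau)=\tau$, there is $m>0$ such that

$$|F_Z(z_\tau e^\gamma)-\tau|\ge m(|\gamma|\wedge1)\quad\text{for all }\gamma. \tag{5}$$

Hypothesis (H3) is the Difficulty Transfer Hypothesis of Anonymous (2026) with regular noise. Inequality (5) holds whenever the density is bounded below near $z_\tau$. Under (H3) we take $F_d(s)=F_Z(s/g(d))$. Then (H1) holds with $\eta=0$ whenever $V$ is at least $M$ times the total variation of $\log g$, and (H2) holds if $g$ is monotone.

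Let $\mathcal M(V)$ be the class of $K$ satisfying (H1) and (H2) with $\eta=0$. It imposes no moments, no density bounds and no continuity in $d$.

A *threshold rule* returns $\{y:\ell(x,y)\le T(x)\}$ or $\{y:\ell(x,y)<T(x)\}$. The threshold $T(x)\in[-\infty,\infty]$ may depend measurably on $x$, on all $2n$ observations and on auxiliary randomness. The rule is *valid* if its marginal coverage under $Q\otimes K$ is at least $\tau$ for every $K$. Define

$$\mathrm{CCE}(C)^2=\int\big(K(C(x)\mid x)-\tau\big)^2\,dQ(x),\qquad \mathrm{Risk}(C,K)=\mathbb E\,\mathrm{CCE}(C)^2.$$

This error dominates the difficulty-conditional error of Anonymous (2026). The two agree on $\mathcal M(V)$ when the threshold depends on $x$ only through $D(x)$ (Section A.3).

The two quantities that govern the risk are

$$\Psi_n(V)=\sup\Big\{\sum_jQ_D(I_j)a_j^2:\ 0<a_j\le1,\ \ na_j^2P_D(I_j)\le1,\ \ \sum_ja_j\le V\Big\}, \tag{6}$$

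$$\Gamma_n=\sup\big\{(\mathbb E_Qb)^2:\ 0\le b(x)\le1,\ \ n\,\mathbb E_Pb^2\le1\big\}. \tag{7}$$

The supremum in (6) is over finite families of disjoint intervals $I_j$, singletons included, with heights $a_j$. The constraints say that a change of size $a_j$ on $I_j$ is hard to detect, and that all the changes fit into one monotone link.

**Theorem 1 (minimax CCE under difficulty transfer; short form).** *For every $n\ge1$, $V>0$, difficulty $D$ and pair $Q\ll P$, in regression with absolute-error loss,*

$$c_\alpha\big(\Psi_n(V)+\Gamma_n\big)\ \le\ \inf_{C}\ \sup_{K\in\mathcal M(V)}\mathrm{Risk}(C,K)\ \le\ C_0\big(\Psi_n(V)+\Gamma_n\big).$$

*The infimum is over valid threshold rules. The constant $C_0$ is universal, and $c_\alpha>0$ depends only on $\alpha$. With $v=V\wedge1$, the score $U^{\rm dist}$ attains the upper bound. Under (H3), so does $U^{\rm ratio}$, up to a factor $(M/m)^2$. The lower bound already holds for Gaussian scale models with continuous nondecreasing links.*

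The choice $v=1$ is therefore optimal simultaneously for all $V\ge1$. Section B.5 gives the full statement, including $\eta>0$ and non-monotone links, and its proof.

## 3 RELATED WORK

The closest finite-sample results are compared in Table 1. Min et al. (2026) bound conditional miscoverage by score-estimation, calibration and mismatch terms. Isaev et al. (2026) bound the realized conditional coverage error of conformalized quantile regression for bounded $w$. Their bound multiplies the learner's squared error by $\sup w$. In the present model the correct factor is at most $\|w_D\|_{L^3(P_D)}\le(\sup w)^{2/3}$. Pournaderi (2026) proves a lower bound of order $\mathbb E_Pw^2/n$, on the squared scale, for training-conditional marginal coverage with bounded $w$. Our lower bound by $\Gamma_n$ uses the same device of moving mass across a quantile.

**Table 1:** Coverage results under covariate shift.

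| Work | Shift | Upper bound | Lower bound over rules |
|---|---|---|---|
| Anonymous (2026) | bounded $w_D$, or consistency assumed | limit only | none |
| Isaev et al. (2026) | bounded $w$ | in terms of learner error | constructed atomic pairs |
| Pournaderi (2026) | bounded $w$ in the main results | marginal coverage | marginal coverage |
| Theorem 1 | every $Q\ll P$ | $\Psi_n+\Gamma_n$ | matching, for each pair and each $n$ |

Several ingredients are known. Wang & Goel (2026) clip conformal weights and inflate the level, and Pournaderi (2026) optimizes the clip. A truncation trade-off like (7) governs off-policy evaluation (Ma et al., 2022). Distributional scores are due to Chernozhukov et al. (2021), and Plassier et al. (2025) normalize scores by a conditional quantile.

Isotonic estimation of conditional distributions is developed by Mösching & Dümbgen (2020) and Henzi et al. (2021). Madrid Padilla et al. (2025) obtain $n^{-2/3}$ risk bounds for it. Our pointwise analysis follows the min–max and martingale method of Zhang (2002). Equation (3) uses the familiar fact that a misspecified isotonic fit tracks the monotone projection of the signal (Chatterjee et al., 2015). Our non-monotone estimator is a form of Lepski's method (Lepski et al., 1997).

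Minimax theory under shift has been developed for smoothness classes (Kpotufe & Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026). A monotone link differs in that it can spend its whole variation wherever the shift hurts most. The functional (6), the covering lemma and the resulting two-sided characterization are the contributions of this paper.

## 4 RESULTS

We now evaluate the minimax risk and compare it with WCP. Proofs are in Appendix C.

### 4.1 Main result I: a third moment governs link transfer

Write $\|w_D\|_p$ for the norm in $L^p(P_D)$.

**Corollary 2.** *For every $Q\ll P$, both $\Psi_n(V)$ and $\Gamma_n$ tend to zero. For $1<p\le3$,*

$$\Psi_n(V)\le\|w_D\|_p\,(V/n)^{1-1/p},\qquad \frac1n\le\Gamma_n\le\frac{\mathbb E_Pw^2}{n}.$$

*If $P_D$ has no atoms, then, whether or not the right side is finite,*

$$\lim_{n\to\infty}n^{2/3}\,\Psi_n(V)=V^{2/3}\|w_D\|_3.$$

Thus neither link consistency nor bounded overlap has to be assumed. If $P_D$ has no atoms and $\mathbb E_Pw^2<\infty$, the minimax risk is $O(n^{-2/3})$ if and only if $\|w_D\|_3<\infty$.

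For a Gaussian example, take $P=N(0,I)$, $Q=N(\mu,I)$ and $D(x)=\langle e,x\rangle$ with $|e|=1$. The risk is at most

$$C_0\Big(\exp(\langle e,\mu\rangle^2)\,(V/n)^{2/3}+\exp(|\mu|^2)/n\Big).$$

Only the component of the shift along the difficulty enters the leading term.

For a heavy-tailed example, let $X=D$ be uniform on $[0,1]$, with $w(d)=\theta d^{\theta-1}$, $0<\theta\le1$ and $V=1$. The minimax risk has order

$$n^{-2/3}\ \ (\theta>\tfrac23),\qquad n^{-2/3}(\log n)^{1/3}\ \ (\theta=\tfrac23),\qquad n^{-\theta}\ \ (\theta<\tfrac23). \tag{8}$$

For $\frac12<\theta<\frac23$, the usual effective sample size $n/\mathbb E_Pw^2$ is proportional to $n$, yet the rate is polynomially slower than without shift.

### 4.2 Main result II: finite-sample separation from WCP

For independent $D,D'\sim Q_D$, put $\Delta^2=\mathbb E\big[|\log g(D)-\log g(D')|^2\wedge1\big]$.

**Corollary 3.** *Assume (H3). Every threshold that is constant in $x$, however it is chosen from the data, has $\mathrm{CCE}\ge m\Delta/2$. The population WCP threshold satisfies*

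$$\frac m2\,\Delta\le\mathrm{CCE}(\mathrm{WCP})\le\frac M{\sqrt2}\,\Delta.$$

*If $g$ is monotone, $\Delta>0$ and $V\ge M\log(\sup g/\inf g)$, then DC-CP with $U^{\rm ratio}$ and $v=V\wedge1$ satisfies, for every $n$,*

$$\frac{\mathbb E\,\mathrm{CCE}(\text{DC-CP})^2}{\mathrm{CCE}(\mathrm{WCP})^2}\le\frac{4C_0M^2}{m^4}\cdot\frac{\Psi_n(V)+\Gamma_n}{\Delta^2}.$$

The first claim also covers the finite-sample rule (2) applied to the raw loss. Since $\Delta\ge\sqrt{2\operatorname{Var}g(D)}/\sup g$, we recover a bound of the form $\kappa\sqrt{\operatorname{Var}g(D)}$. The constant of Anonymous (2026) involves the minimum noise density over an interval that widens with the range of $g$. Here $m$ and $M$ do not depend on $g$.

## 5 DISCUSSION AND CONCLUSION

The two terms in Theorem 1 have separate causes. For $V\ge1$, the uncalibrated set $\{\ell\le h(D)\}$ has risk $O(\Psi_n)$ on $\mathcal M(V)$ and uses no weights (Section B.5). Hence $\Psi_n$ is the minimax order when validity is not required, and $\Gamma_n$ is the cost of remaining valid when difficulty transfer fails.

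The results have three limitations.

(i) *The shift is known.* Calibration uses $w$ and its law under $P$. We do not analyse estimated weights.

(ii) *The procedure is modified.* Optimality is proved for a quantile link and capped weights. We make no such claim for the least-squares link and uncapped weights in the experiments of Anonymous (2026).

(iii) *Non-monotone links leave a gap.* Without (H2), our upper and lower bounds can differ by a factor $\log(en)$.

## REFERENCES

Anonymous. Difficulty-calibrated conformal prediction for transfer learning. Submission to ICLR 2027, 2026.

S. Chatterjee, A. Guntuboyina, and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. *Ann. Stat.*, 43, 2015.

V. Chernozhukov, K. Wüthrich, and Y. Zhu. Distributional conformal prediction. *Proc. Natl Acad. Sci. USA*, 118, 2021.

A. Henzi, J. F. Ziegel, and T. Gneiting. Isotonic distributional regression. *J. R. Stat. Soc. B*, 83, 2021.

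R. Isaev, A. Conrad, D. Belomestny, E. Moulines, and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. *arXiv:2609.24929*, 2026.

S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Stat.*, 49, 2021.

O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Stat.*, 25, 1997.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 68, 2022.

C. M. Madrid Padilla, O. H. Madrid Padilla, and S. Chatterjee. Risk bounds for distributional regression. *arXiv:2505.09075*, 2025.

Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. *arXiv:2605.11602*, 2026.

A. Mösching and L. Dümbgen. Monotone least squares and isotonic quantiles. *Electron. J. Stat.*, 14, 2020.

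R. Pathak, C. Ma, and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. In *Proc. ICML*, 2022.

V. Plassier et al. Rectifying conformity scores for better conditional coverage. *arXiv:2502.16336*, 2025.

M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. *arXiv:2609.33456*, 2026.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *Adv. Neural Inf. Process. Syst.*, 32, 2019.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. *arXiv:2605.02072*, 2026.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. *arXiv:2603.05897*, 2026.

C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Stat.*, 30, 2002.

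## A ALGORITHM AND METHOD DETAILS

### A.1 Algorithm

1. On the tune set, compute $G_d$ from (3).
2. Clip $G_d$ and take its running maximum to obtain $\tilde F_d$ and $h(d)$.
3. Evaluate one of the scores (4) on the calibration set.
4. Compute $\hat q$ from (1) and (2), and return $\{y:U(x,y)\le\hat q\}$.

The *non-monotone variant* changes only the first step. Let $\lambda=4+\sqrt{\log n}$, and let $N_W$ count the tune difficulties in $W$. Start from $\hat F_{\mathbb R}(s)$. Visit the windows $W=[d,r]$, where $r\ge d$ is a tune difficulty, from largest to smallest. At each window, project the current value onto the interval with centre $\hat F_W(s)$ and radius $\lambda/\sqrt{N_W}$. The final value is $G_d(s)$.

### A.2 Marginal validity

We use the following result of Tibshirani et al. (2019). Suppose the score is fixed, the calibration pairs are i.i.d. from $P\otimes K$, and the independent test pair has law $\tilde Q\otimes K$ with $d\tilde Q/dP\propto u$. Form the probability measure proportional to $\sum_iu(X_i)\delta_{U_i}+u(X)\delta_\infty$. For $\tau'\in(0,1)$, the test score is at most the $\tau'$-quantile of this measure with probability at least $\tau'$.

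Condition on the tune set and take $\tau'=\tau/(1-\beta)$. If $\tau'\ge1$, then $\hat q=\infty$ and there is nothing to prove. Otherwise $\hat q$ is at least that quantile, because $u\le t$. Since $Q\ge(1-\beta)\tilde Q$ as measures, coverage under $Q$ is at least $(1-\beta)\tau'=\tau$. Both scores in (4) are nondecreasing in the loss, so both give valid threshold rules.

### A.3 Relation to difficulty-conditional coverage

Anonymous (2026) averages the coverage given $D$ before squaring. By Jensen's inequality that error is at most ours, so all our upper bounds apply to it. The two errors coincide when the threshold and the loss law depend on $x$ only through $D(x)$. Theorem 1 therefore holds verbatim for their error, over thresholds that are functions of $D$.

Some restriction is necessary for their error. A rule could otherwise use a coordinate of $X$ independent of $D$ as a coin, and return all labels with probability $\tau$ and none otherwise.

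## B FINITE-SAMPLE THEORY OF DIFFICULTY TRANSFER

Throughout this appendix, $v=V\wedge1$ and $\lesssim$ hides a universal constant.

### B.1 A maximal inequality

**Lemma 4.** *Let $(c_i,S_i)$ be independent real pairs, and put*

$$M_k=\sup_s\Big|\sum_{i\le k}\big(c_i\mathbf 1\{S_i\le s\}-\mathbb E\,c_i\mathbf 1\{S_i\le s\}\big)\Big|.$$

*Then $\mathbb EM_k^2\le16\sum_{i\le k}\mathbb Ec_i^2$. If all $c_i=1$, then $\mathbb E\sup_{k\ge N}(M_k/k)^2\le256/N$.*

*Proof.* Symmetrization with independent signs $\sigma_i$ gives $\mathbb EM_k^2\le4\,\mathbb E\sup_s|\sum_{i\le k}\sigma_ic_i\mathbf 1\{S_i\le s\}|^2$. Condition on the pairs and sort them by $S_i$. The supremum is at most the maximum of the absolute partial sums of a martingale, so Doob's inequality gives the first claim.

The sequence $M_k$ is a submartingale. When $c_i=1$, Doob's inequality gives $\mathbb E\max_{k\le2^{j+1}N}M_k^2\le128\cdot2^jN$. Divide by $(2^jN)^2$ and sum over $j\ge0$. □

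### B.2 A covering lemma

Let $\mathcal A=\{v2^{-k}:k\ge0\}$. For $a\in\mathcal A$, define the intervals

$$J_a^+(d)=\{d'\ge d:\varphi(d')\le\varphi(d)+2a\},\qquad J_a^-(d)=\{d'\le d:\varphi(d')\ge\varphi(d)-2a\}.$$

Let $\rho(d)$ be the largest $a\in\mathcal A$ such that

$$na^2\min\{P_D(J_a^+(d)),P_D(J_a^-(d))\}\le1.$$

It exists because every $a\le n^{-1/2}$ qualifies. We will see that $\rho(d)$ controls the estimation error at $d$.

**Lemma 5.** *For every nondecreasing $\varphi:\mathbb R\to[0,V]$, we have $\int\rho^2\,dQ_D\le1600\,\Psi_n(V)$.*

*Proof.*

**Step 1 (cells in the range of $\varphi$).** A *cell* is an interval $[ja,(j+1)a)$, with $j\in\mathbb Z$ and $a\in\mathcal A$, contained in $[-v,(\lfloor V/v\rfloor+2)v)$. Two cells are nested or disjoint. Call a cell $R$ *light* if $n|R|^2P_D(\varphi^{-1}R)\le1$. Every light cell lies in a maximal light cell. The maximal light cells are disjoint, so their total length is at most $V+3v\le4V$.

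**Step 2 (a list of intervals).** For each maximal light cell $R$, list the interval $\varphi^{-1}R$ with height $|R|$. For each $a\in\mathcal A$ with $a\le|R|$, also list the following two sets, each with height $a$:

$$I^-_{R,a}=\big\{d:\ \varphi(d)<\inf R,\ \ na^2P_D\{d'\ge d:\varphi(d')<\inf R\}\le1\big\},$$

$$I^+_{R,a}=\big\{d:\ \varphi(d)\ge\sup R,\ \ na^2P_D\{d'\le d:\varphi(d')\ge\sup R\}\le1\big\}.$$

The set $I^-_{R,a}$ is the union, over its points $d$, of the nested intervals $\{d'\ge d:\varphi(d')<\inf R\}$. It is therefore an interval, and continuity of measure gives $na^2P_D(I^-_{R,a})\le1$. The same holds for $I^+_{R,a}$.

The heights attached to $R$ sum to $5|R|$. The list is thus countable, with total height at most $20V$.

**Step 3 (the list dominates $\rho$).** Fix $d$ and let $a=\rho(d)$. Suppose $na^2P_D(J_a^+(d))\le1$. Among cells of length $a$, let $R'$ be the one immediately to the right of the cell containing $\varphi(d)$. Then $\varphi^{-1}R'\subset J_a^+(d)$, so $R'$ is light. Let $R\supset R'$ be a maximal light cell.

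If $\varphi(d)\in R$, then $d$ lies in $\varphi^{-1}R$, whose height is at least $a$. Otherwise $\varphi(d)<\inf R\le\varphi(d)+a$. Then $\{d'\ge d:\varphi(d')<\inf R\}\subset J_a^+(d)$, so $d\in I^-_{R,a}$.

If instead $na^2P_D(J_a^-(d))\le1$, use the cell immediately to the left and $I^+_{R,a}$. In every case $d$ lies in a listed interval of height at least $\rho(d)$.

**Step 4 (making the intervals disjoint).** By monotone convergence, it suffices to bound $\int\max_k a_k^2\mathbf 1_{I_k}\,dQ_D$ for a finite sublist ordered so that $a_1\ge a_2\ge\cdots$. Replace $I_k$ by the $p_k$ connected components of $I_k\setminus\bigcup_{j<k}I_j$, each with height $a_k$. The integrand does not change.

Adding $I_k$ to $\bigcup_{j<k}I_j$ absorbs at least $p_k-1$ components of that union. The number of components therefore increases by at most $2-p_k$. Hence $p_1+\dots+p_k\le2k$ for every $k$, and summation by parts gives

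$$\sum_kp_ka_k\le2\sum_ka_k\le40V.$$

After dividing all heights by $40$, the disjoint family is feasible in (6). □

### B.3 Link estimation

Put $\varepsilon(d)=\|\tilde F_d-F_d\|$.

**Lemma 6.** *Under (H1) and (H2), for every $d$,*

$$\mathbb E\,\varepsilon(d)^2\lesssim\rho(d)^2+n^{-1}+\eta^2.$$

*Under (H1) alone, the non-monotone variant satisfies this bound with $\rho(d)^2$ multiplied by $\log(en)$.*

*Proof.* We use twice the following fact: the projection of a number $z$ onto a closed interval lies between $z$ and any given point of that interval.

**Step 1 (clipping).** Let $\bar F_I$ be the average of $F_{D_i}$ over tune points with $D_i\in I$. Put $\xi_0=\|\hat F_{\mathbb R}-\bar F_{\mathbb R}\|$. Lemma 4, applied given the inputs, shows that $\mathbb E\xi_0^2\lesssim n^{-1}+\eta^2$.

Since $\|F_d-\bar F_{\mathbb R}\|\le v$, the value $F_d(s)$ is within $\xi_0$ of the clipping interval. Taking a running maximum cannot increase the distance to the nondecreasing function $F_d$. Therefore

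$$\varepsilon(d)\le\max\{\|G_d-F_d\|,\xi_0\},\qquad \varepsilon(d)\le2v+\xi_0. \tag{9}$$

The second bound proves the lemma when $\rho(d)=v$.

Otherwise set $a=2\rho(d)\in\mathcal A$, and let $N^\pm$ count the tune difficulties in $J_a^\pm(d)$. Maximality of $\rho(d)$ gives $na^2P_D(J_a^\pm(d))>1$. As $N^\pm$ are binomial,

$$\mathbb E\frac1{N^\pm+1}\le\frac1{nP_D(J_a^\pm(d))}\le a^2. \tag{10}$$

In particular, one of the counts vanishes with probability at most $2a^2$. Since $\varepsilon\le1$, that event contributes at most $2a^2$. From now on, condition on tune inputs with $N^\pm\ge1$.

**Step 2 (the two isotonic fits).** Let $l_*$ be the smallest tune difficulty in $J_a^-(d)$ and $r_*$ the largest in $J_a^+(d)$. Let $l_0,r_0$ be the smallest and largest overall. Let $\xi$ be the maximum of $\|\hat F_{[l,r]}-\bar F_{[l,r]}\|$ over $l\le d\le r$ with $l\in\{l_0,l_*\}$ or $r\in\{r_0,r_*\}$.

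These intervals form four nested families, and each interval contains at least $N^-\wedge N^+$ tune points. Lemma 4 bounds the conditional mean of $\xi^2$ by a constant times $\eta^2+1/N^-+1/N^+$.

Fix $s$, and suppose that $F_d(s)$ is nondecreasing in $d$. Then

$$F_{l_*}(s)-\xi\le\min_r\hat F_{[l_*,r]}(s)\le F_d^\uparrow(s)\le\max_l\hat F_{[l,r_*]}(s)\le F_{r_*}(s)+\xi,$$

so $|F_d^\uparrow(s)-F_d(s)|\le2a+\xi$. In a nondecreasing sequence, averages over initial segments are at most the overall average, and averages over final segments are at least it. Thus

$$\bar F_{\mathbb R}(s)-\xi\le\min_l\hat F_{[l,r_0]}(s)\le F_d^\downarrow(s)\le\max_r\hat F_{[l_0,r]}(s)\le\bar F_{\mathbb R}(s)+\xi,$$

so $|F_d^\downarrow(s)-\hat F_{\mathbb R}(s)|\le2\xi$. In the nonincreasing case, changing all signs exchanges the roles of the two fits. In both cases $\|G_d-F_d\|\le2a+3\xi$. Equations (9) and (10) give the first claim.

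**Step 3 (the non-monotone variant).** For each window $W$, Lemma 4 gives $\mathbb E\|\hat F_W-\mathbb E\hat F_W\|\le4/\sqrt{N_W}$, with expectations taken given the inputs. By the bounded-differences inequality, this norm exceeds $\lambda/\sqrt{N_W}$ with probability at most $n^{-2}$. With probability at least $1-1/n$, no window does so.

On that event, the projection interval of every $W\subset[d,r_*]$ contains $\mathbb E\hat F_W(s)$, which is within $2a+\eta$ of $F_d(s)$. After the window $[d,r_*]$, the error is thus at most $2a+\eta+2\lambda/\sqrt{N^+}$. By the projection fact, later windows preserve this bound. The exceptional event contributes at most $1/n$ to $\mathbb E\varepsilon(d)^2$. Equations (9) and (10) finish the proof. □

### B.4 Calibration

**Lemma 7.** *Let $U$ be a fixed real score with conditional distribution functions $H_x$. Let $H$ be any continuous distribution function, and put $\delta(x)=\|H_x-H\|$. Then rule (2) satisfies*

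$$\mathrm{Risk}^{1/2}\le2\|\delta\|_{L^2(Q)}+14\,\Gamma_n^{1/2}.$$

*Proof.* If $nP(w>0)\le1$, then $b=\mathbf 1\{w>0\}$ shows that $\Gamma_n=1$, and the claim is trivial. Otherwise $b=u/t$ is feasible in (7) by (1). Since $wu=u^2+t(w-u)$,

$$\Gamma_n^{1/2}\ge\mathbb E_P[wu]/t=t/n+\beta. \tag{11}$$

We may therefore assume $\beta\le1/2$.

Put $A(q)=n^{-1}\sum_iu(X_i)\mathbf 1\{U_i\le q\}$ and $\zeta=\|A-\mathbb EA\|$. Lemma 4 and (1) give $\mathbb E\zeta^2\le16(t/n)^2$. Since $\mathbb EA(q)=\mathbb E_P[uH_X(q)]$,

$$\|A-H\|\le\zeta+\beta+\mathbb E_Q\delta.$$

The threshold $\hat q$ is the first point at which $A$ reaches $\Lambda=\tau(A(\infty)+t/n)/(1-\beta)$. As $\mathbb EA(\infty)=1-\beta$, we have $|\Lambda-\tau|\le2(\zeta+t/n)$.

For $q<\hat q$ we have $A(q)<\Lambda$. Continuity of $H$ gives $H(\hat q)\le\Lambda+\|A-H\|$, also when $\hat q=\infty$. If $\hat q$ is finite, then $A(\hat q)\ge\Lambda$ gives $H(\hat q)\ge\Lambda-\|A-H\|$. If it is infinite, then $H(\hat q)=1\ge\tau$. In every case,

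$$|H(\hat q)-\tau|\le3\zeta+2t/n+\beta+\mathbb E_Q\delta.$$

The coverage at $x$ is $H_x(\hat q)$, which is within $\delta(x)$ of $H(\hat q)$. Minkowski's inequality and (11) conclude. □

### B.5 Formal statement and proof of Theorem 1

**Theorem 8 (minimax CCE).** *There are a universal $C_0$ and a constant $c'_\alpha>0$, depending only on $\alpha$, such that the following hold for all $n\ge1$, $V>0$, $D$ and $Q\ll P$. The rules in (a)–(c) use $v=V\wedge1$ and are valid for every $K$.*

*(a) Under (H1) and (H2), the score $U^{\rm dist}$ has $\mathrm{Risk}\le C_0(\Psi_n(V)+\Gamma_n+\eta^2)$.*

*(b) Under (H1)–(H3), the score $U^{\rm ratio}$ has $\mathrm{Risk}\le C_0(M/m)^2(\Psi_n(V)+\Gamma_n)$.*

*(c) Without (H2), the non-monotone variant satisfies (a) and (b) with $\Psi_n(V)$ multiplied by $\log(en)$.*

*(d) For absolute-error loss, every threshold rule has $\mathrm{Risk}\ge c'_\alpha\Psi_n(V)$ under some law $Y\mid X\sim N(\mu_T(X),g(D(X))^2)$, where $g$ is continuous and nondecreasing and $0\le\log g\le V$. These laws belong to $\mathcal M(V)$.*

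*(e) Every valid threshold rule has $\mathrm{Risk}(C,K)\ge\alpha^2\tau^2\Gamma_n/8$ at every $K$ whose conditional loss distributions are continuous.*

Theorem 1 follows from (a), (b), (d) and (e).

*Proof.* Validity was proved in Section A.2. Taking $b\equiv n^{-1/2}$ shows that $\Gamma_n\ge1/n$.

**Step 1 (the distributional score).** Condition on the tune set, and let $H$ be the uniform distribution function on $[0,1]$. For $0<q<1$, the event $\{F_d(S)\le q\}$ equals $\{S\le s\}$ for some $s$ with $F_d(s)=q$. Given $X=x$, the distribution function of $F_{D(x)}(S)$ is therefore within $\eta$ of $H$.

The score differs from $F_{D(x)}(S)$ by at most $\varepsilon(D(x))$, and $H$ is $1$-Lipschitz. Lemma 7 thus applies with $\delta(x)\le\varepsilon(D(x))+\eta$. Lemmas 5 and 6 give

$$\mathbb E\int\varepsilon^2\,dQ_D\lesssim\Psi_n(V)+n^{-1}+\eta^2. \tag{12}$$

Squaring the bound of Lemma 7 and averaging over the tune set proves (a).

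**Step 2 (the ratio score).** The $\tau$-quantile of $\tilde F_d$ is a tune loss, so it is almost surely positive. We have $\tilde F_d<\tau$ below $h(d)$ and $\tilde F_d(h(d))\ge\tau$. Continuity of $F_d$ gives

$$|F_d(h(d))-\tau|\le\varepsilon(d). \tag{13}$$

Write $h(d)=g(d)z_\tau e^{\gamma(d)}$. Then (5) gives $|\gamma(d)|\wedge1\le\varepsilon(d)/m$. The score equals $e^{-\gamma(D)}Z/z_\tau$. Taking $H$ to be the distribution function of $Z/z_\tau$, we obtain

$$\delta(x)\le1\wedge M|\gamma(D(x))|\le(M/m)\,\varepsilon(D(x)).$$

As $m\le1\le M$, Lemma 7 and (12) prove (b). Using the second claim of Lemma 6 in Steps 1 and 2 proves (c).

**Step 3 (a hypercube of links).** Fix a feasible family in (6). By inner regularity we may take $I_j=[l_j,r_j]$ compact, with an arbitrarily small loss in the objective. Choose $\epsilon>0$ so that

$$na_j^2P_D([l_j-\epsilon,r_j+\epsilon])\le3/2\quad\text{for all }j.$$

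Let $\chi_j^1$ rise linearly from $0$ to $1$ on $[l_j-\epsilon,l_j]$, and let $\chi_j^0$ do so on $[r_j,r_j+\epsilon]$. Each is constant on either side of its ramp. For a binary vector $\omega$, put

$$\log g_\omega=\sum_ja_j\chi_j^{\omega_j}.$$

This function is continuous and nondecreasing, with values in $[0,V]$. The density of $\log|N(0,1)|$ is at most $\sqrt{2/(\pi e)}<1$, so the Gaussian law $K_\omega$ with this link lies in $\mathcal M(V)$.

Changing $\omega_j$ from $0$ to $1$ raises $\log g_\omega$ by exactly $a_j$ on $I_j$. It raises it by at most $a_j$ on the two ramps and leaves it unchanged elsewhere. For $a\ge0$,

$$\mathrm{KL}\big(N(0,1)\,\|\,N(0,e^{2a})\big)=a+\tfrac12(e^{-2a}-1)\le a^2.$$

The two laws of the $2n$ observations thus have divergence at most $3$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) shows that their overlap is at least $e^{-3}/2$.

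**Step 4 (the cost of learning the link).** We apply Assouad's argument. Let $m_\alpha>0$ satisfy (5) for $Z=|N(0,1)|$. Suppose $D(x)\in I_j$. Under two laws differing only in $\omega_j$, any threshold has coverages $F_Z(z_\tau e^\gamma)$ and $F_Z(z_\tau e^{\gamma-a_j})$ for some $\gamma\in[-\infty,\infty]$. One of $|\gamma|$ and $|\gamma-a_j|$ is at least $a_j/2$. The two squared coverage errors therefore sum to at least $m_\alpha^2a_j^2/4$.

Integrate against the overlap of the two data laws, and then over $\{x:D(x)\in I_j\}$. Averaging over $\omega$ and summing over the disjoint intervals gives

$$\max_\omega\mathrm{Risk}(C,K_\omega)\ge\frac{e^{-3}m_\alpha^2}{16}\sum_jQ_D(I_j)a_j^2.$$

A family whose objective is at least $\Psi_n(V)/2$ proves (d).

**Step 5 (the cost of validity).** Let $b$ be feasible in (7). Choose the threshold set $C^*(x)$ at the conditional $\tau$-quantile of $S$, so that $K(C^*(x)\mid x)=\tau$. Define a conditional law $K'$ by

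$$\frac{dK'}{dK}(y\mid x)=\begin{cases}1-\alpha b(x),&y\in C^*(x),\\ 1+\tau b(x),&y\notin C^*(x).\end{cases}$$

The likelihood ratio $L$ of the $2n$ observations satisfies

$$\mathbb E_KL^2=(1+\alpha\tau\,\mathbb E_Pb^2)^{2n}\le e^{1/2}<2.$$

The sets $C(x)$ and $C^*(x)$ are nested, and $dK'/dK\le2$. Hence

$$K'(C(x)\mid x)\le\tau-\alpha\tau b(x)+2\,|K(C(x)\mid x)-\tau|.$$

Integrate over $Q$ and over data drawn under $K'$. By validity, the left side becomes at least $\tau$. With CCE computed under $K$, the Cauchy–Schwarz inequality gives

$$\alpha\tau\,\mathbb E_Qb\le2\,\mathbb E_K[L\cdot\mathrm{CCE}(C)]\le2\sqrt{2\,\mathrm{Risk}(C,K)}.$$

Taking the supremum over $b$ proves (e). □

Equation (13) uses only the continuity of $F_d$, so it holds throughout $\mathcal M(V)$. With (12), it bounds the risk of the uncalibrated set $\{\ell\le h(D)\}$ by a constant times $\Psi_n(V)+1/n$. For $V\ge1$, the single interval $\mathbb R$ with height $n^{-1/2}$ gives $\Psi_n(V)\ge1/n$. Together with (d), this proves the claim made in Section 5.

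## C PROOFS FOR SECTION 4

### C.1 Proof of Corollary 2

For a feasible family put $f=\sum_ja_j\mathbf 1_{I_j}$. Then $f\le1$ and $\int f^3dP_D\le V/n$. The conjugate exponent $p'$ satisfies $2p'\ge3$, so Hölder's inequality gives

$$\int f^2w_D\,dP_D\le\|w_D\|_p\Big(\int f^{2p'}dP_D\Big)^{1/p'}\le\|w_D\|_p(V/n)^{1/p'}. \tag{14}$$

The bound $\Gamma_n\le\mathbb E_Pw^2/n$ is the Cauchy–Schwarz inequality. Splitting the density ratios at a level $k$ gives

$$\Psi_n(V)\le k(V/n)^{2/3}+\mathbb E_{P_D}(w_D-k)_+,\qquad \Gamma_n^{1/2}\le kn^{-1/2}+\mathbb E_P(w-k)_+.$$

Both quantities therefore tend to zero.

For the limit, fix finitely many disjoint intervals $B_l$ with masses $p_l=P_D(B_l)$ and $q_l=Q_D(B_l)>0$. Put

$$\Sigma=\sum_lq_l^3/p_l^2,\qquad V_l=\frac{Vq_l^3}{p_l^2\,\Sigma},\qquad k_l=\big\lceil(np_lV_l^2)^{1/3}\big\rceil.$$

Cut $B_l$ into $k_l$ intervals of equal $P_D$-mass, each with height $V_l/k_l$. For large $n$ this family is feasible, and

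$$\Psi_n(V)\ge\sum_lq_lV_l^2/k_l^2=(1+o(1))(V/n)^{2/3}\Sigma^{1/3}. \tag{15}$$

Let the $B_l$ be the cells of positive $Q_D$-mass in a refining sequence of finite interval partitions that generates the Borel sets. Martingale convergence and Fatou's lemma give $\liminf\Sigma\ge\|w_D\|_3^3$. With (14) for $p=3$, this proves the limit. □

### C.2 Proof of (8)

Constants here may depend on $\theta$. Split the integrals at $1/n$, and apply Hölder's inequality as in (14) on $[1/n,1]$. This gives

$$\Psi_n(1)\le n^{-\theta}+n^{-2/3}\Big(\int_{1/n}^1w^3\Big)^{1/3},$$

which has the orders in (8). The same split gives $\Gamma_n=O(n^{-2\theta}+n^{-1}\log n)$, which is of smaller order.

For $\theta>2/3$, the lower bound follows from Corollary 2. For $\theta<2/3$, use the single interval $[0,1/n]$ with height $1$. For $\theta=2/3$, use the construction in (15) with $B_l=(2^{-l},2^{1-l}]$ for $1\le l\le L=\lfloor\frac12\log_2n\rfloor$. Here $q_l^3/p_l^2$ is constant, so $\Sigma$ has order $\log n$ and $V_l=1/L$. Also $np_lV_l^2\ge\sqrt n/L^2\to\infty$, so rounding $k_l$ is negligible uniformly in $l$. □

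### C.3 Proof of Corollary 3

For a constant threshold $T\in(0,\infty)$, put $\gamma(d)=\log(T/z_\tau)-\log g(d)$. By (5), $\mathrm{CCE}\ge m\,\||\gamma|\wedge1\|_{L^2(Q_D)}$. Also

$$|\log g(D)-\log g(D')|\wedge1\le\big(|\gamma(D)|\wedge1\big)+\big(|\gamma(D')|\wedge1\big).$$

Hence $\mathrm{CCE}\ge m\Delta/2$. For $T\le0$ or $T=\infty$, letting $\gamma\to\pm\infty$ in (5) gives $\mathrm{CCE}\ge m$.

At the population WCP threshold, the mean coverage is $\tau$. Therefore

$$\mathrm{CCE}(\mathrm{WCP})^2=\tfrac12\,\mathbb E\big(F_D(T)-F_{D'}(T)\big)^2\le\tfrac12M^2\Delta^2.$$

The ratio bound follows from Theorem 8(b). Finally, $1-e^{-a}\le a\wedge1$ gives $|g(D)-g(D')|\le(\sup g)\,(|\log g(D)-\log g(D')|\wedge1)$. This yields $\Delta\ge\sqrt{2\operatorname{Var}g(D)}/\sup g$. □
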